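# Changes in Climate Extremes in a Nonparametric Factor Panel: Minimax Rates within and beyond the Range of the Data

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how accurately $N$ stations observed at $T$ dates can measure the changing probability of an extreme event. Every station has its own trend, and the common factors are independent of the idiosyncratic errors. The laws of both drift smoothly, within a bounded density ratio of reference laws that need not follow any tail model. When the two components are observed and weakly dependent over time, we find the exact order of the minimax relative error for rare events. It is an expected $\ell_{5/3}$ norm, and it is attained by giving each observation its own bandwidth. Under moment and hazard conditions, the same rate holds with estimated factors for polynomially small probabilities down to $T^{-2}$, provided $N\ge T^{4/5}$.

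We then consider one factor, independent errors, no serial dependence, and Gaussian reference laws with common variance share $v$. In this class, a probability $T^{-\kappa}$ with $\kappa>1$ can be estimated with vanishing relative error if and only if $\kappa<1/\max(v,1-v)$ and $N\to\infty$, however slowly. Under further regularity conditions, which allow some $\kappa>1$, a dependent wild bootstrap gives valid confidence intervals for the change in risk.

*Keywords:* Bootstrap method; Climate extremes; Deconvolution; Interactive fixed effects; Minimax rate

*JEL classification:* C14, C23, Q54

## 1 Introduction

Much of the interest in long climate records concerns damaging events. Gao, Linton & Peng (2022) set out to examine the U.K. Meteorological Office's claims that heavy rainfall has increased, and that the increase depends on location. In their panel model, trends vary freely by station and season, and latent factors represent the weather that the stations share. Their theory, however, concerns means. This paper asks how much such a panel can reveal about extremes.

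Fix a season and number its dates $t\in[T]=\{1,\dots,T\}$. Their rescaled times $\tau_t\in[0,1]$ have consecutive gaps between $1/(LT)$ and $L/T$, and come within $L/T$ of both endpoints. Here $L\ge2$ is a fixed constant. Within the season, the model of Gao et al. (2022) reads

$$y_{it}=m_i(\tau_t)+\gamma_i^\top f_t+\varepsilon_{it},\qquad i\in[N],\ t\in[T],\tag{1.1}$$

where $f_t$ has fixed dimension $d_f$. We keep their assumption that factors and errors are independent. We drop stationarity, under which extremes could only move with the mean.

Let $f(\tau)$ and $\varepsilon_1(\tau)$ be independent variables with the laws in force at time $\tau$. For station 1, a threshold $x$ and two fixed dates $\tau_1^*<\tau_2^*$ in $[0,1]$, the targets are

$$p(\tau)=\Pr\{m_1(\tau)+\gamma_1^\top f(\tau)+\varepsilon_1(\tau)>x\},\qquad \Delta=\log p(\tau_2^*)-\log p(\tau_1^*).\tag{1.2}$$

Smoothing the station's own exceedances gives relative error $(Tp)^{-2/5}$, which is useless when $p\ll1/T$. Pooling exceedances is not justified either, because each station has its own trend and error law. The other stations help in a different way. They split each observation into a common part and a local part, and parts from different dates can be recombined into events that never occurred.

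We now turn to earlier work. Trends in extremes are usually studied under a model for the tail. Einmahl, de Haan & Zhou (2016) take the tails at different dates to be proportional. Bücher & Jennessen (2022) add serial dependence, and Einmahl et al. (2022) treat a fixed number of dependent stations. Dupuis, Engelke & Trapin (2023) fit grouped extreme value models to panels, and Boulin & Bücher (2026) use latent factors to describe tail dependence. In this literature, extrapolation rests on the assumed shape of the tail.

Recombining observed components is an old idea. It underlies the joint probability method for sea levels (Pugh & Vassie 1980) and the convolution estimators of Frees (1994). The closest analysis for rare events is by Huang, Lam & Liu (2024). They show that missing tail information harms sums of heavy-tailed i.i.d. variables far more than light-tailed ones, and they derive heuristic sample size requirements. These papers do not give minimax rates for drifting laws or latent components.

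Several of our tools also have precedents. Observation-specific bandwidths appear in Abramson (1982), and fractional norms govern the local testing rates of Valiant & Valiant (2017) and Balakrishnan & Wasserman (2019). Our first lower bound follows the modulus of continuity approach of Donoho & Liu (1991). Section 2.3 uses a repeated measurement identity in the tradition of Kotlarski (1967) and Li & Vuong (1998).

The paper makes four contributions, all under the smooth drift condition (D) below.

1. For observed, weakly dependent components with arbitrary reference laws, we find the exact minimax rate for rare events. One estimator attains it without knowing those laws. The result also covers network-wide indices of extremes.
2. Under moment and hazard conditions, we attain the same rate in (1.1) for polynomially small $p\ge T^{-2}$ when $N\ge T^{4/5}$.
3. We justify a bootstrap interval for $\Delta$ when the error is not dominated by the few largest observations.
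4. For independent one-factor panels with Gaussian reference laws, we determine exactly when probabilities $T^{-\kappa}$ with $\kappa>1$ are consistently estimable. In the estimable range of $\kappa$, the error is of exact order $N^{-1/2}$ for all $N$ up to a small power of $T$.

Section 2 presents the method and the results, and Section 3 concludes. The proofs are in the Appendix.

As to notation, $\mathbb I(\cdot)$ is an indicator, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_r$ is the $L^r$ norm. The positive constants $c$ and $C$ may change from line to line, and depend only on quantities declared fixed. We write $a\asymp b$ if $ca\le b\le Ca$. Laws, thresholds and $N$ may depend on $T$. Limits hold along every sequence of models that satisfies the assumptions, and hence uniformly.

## 2 Estimation Method and Theory

We describe the estimator and derive its rate in Section 2.1. Section 2.2 treats inference, Section 2.3 the number of stations, and Section 2.4 network-wide indices.

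**Remark 2.1.** *We do not use the joint estimator of Gao et al. (2022) or its limit theory. In their notation, the residual $K_\tau(Y_i-\mathbb Z\beta_i)-\mathbb F\gamma_i$ is unchanged when $(\beta_i,\mathbb F)$ is replaced by $(\beta_i+A\gamma_i,\ \mathbb F-K_\tau\mathbb ZA)$, for any conformable $A$. Their criterion therefore does not determine the trends. We detrend each station before extracting factors.*

Let $\tau^*$ be either of the two dates, and put

$$X_{1t}=\gamma_1^\top f_t,\qquad X_{2t}=m_1(\tau^*)+\varepsilon_{1t},\qquad \phi(a,b)=\mathbb I(a+b>x).\tag{2.1}$$

It is useful to allow any two independent real sequences, where $X_{kt}$ has law $F_{k,\tau_t}$, and any measurable $\phi\ge0$ that is nondecreasing in each argument. The target is then $p(\tau^*)=\iint\phi\,dF_{1,\tau^*}dF_{2,\tau^*}$.

Let $W_t(h)$ be the local linear weights at $\tau^*$, with the Epanechnikov kernel and bandwidth $h/20$. For large $T$ and $T^{-2/3}\le h\le1$, they have the standard properties (Tsybakov 2009, Section 1.6)

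$$\sum_tW_t(h)=1,\qquad\sum_tW_t(h)(\tau_t-\tau^*)=0,\qquad|W_t(h)|\le\frac{C}{Th}\,\mathbb I\Big(|\tau_t-\tau^*|\le\frac h{20}\Big).\tag{2.2}$$

The *main stretch* consists of the dates within $1/20$ of $\tau^*$. The *pilot stretch* $\mathcal P$ consists of the dates in a fixed interval of length $1/10$, at distance at least $1/10$ from both $\tau_1^*$ and $\tau_2^*$. With observed components, the estimator has three steps.

(i) Let $\widetilde F_k$ be the empirical law of $\{X_{kt}:t\in\mathcal P\}$. Compute

$$\widetilde w_1(a)=\int\phi(a,b)\widetilde F_2(db),\quad\widetilde w_2(b)=\int\phi(a,b)\widetilde F_1(da),\quad\widetilde\Lambda=\Big(\sum_{k=1}^2\sum_{t\in\mathcal P}\widetilde w_k(X_{kt})^{5/3}\Big)^{3/5}.$$

(ii) Let $r_k(a)=1+\#\{t\in\mathcal P:X_{kt}\ge a\}$. With the convention $0/0=0$, let $h_k(a)$ be the smallest power of 2 that is at least

$$\min\Big\{1,\ \max\big\{(\widetilde w_k(a)/\widetilde\Lambda)^{1/3},\ r_k(a)^{-1/2}\big\}\Big\}.\tag{2.3}$$

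(iii) Set

$$\widehat p(\tau^*)=\sum_{s,t}J_{st},\qquad J_{st}=W_s(h_1(X_{1s}))\,W_t(h_2(X_{2t}))\,\phi(X_{1s},X_{2t}).\tag{2.4}$$

An observation's bandwidth is thus essentially proportional to the cube root of its contribution to the event. Severe weather is remembered for longer than ordinary weather.

In model (1.1), we estimate the components separately on each stretch. Let $\widehat m_i$ be the local linear fit for station $i$ with bandwidth $T^{-1/5}$, and let $\widehat u_t\in\mathbb R^N$ be the residual vector. Let $\widehat\Sigma$ be the average of $\widehat u_t\widehat u_t^\top$, and let $\widehat P$ project on its $d_f$ leading eigenvectors. We use

$$\widehat X_{1t}=(\widehat P\widehat u_t)_1,\qquad\widehat X_{2t}=\widehat m_1(\tau^*)+\widehat u_{1t}-\widehat X_{1t}\tag{2.5}$$

in steps (i)–(iii), and write $\widehat J_{st}$ for the resulting terms. The value $\widehat m_1(\tau^*)$ comes from the main stretch. For the pilot values only, it is rounded to the grid $T^{-1/3}(\mathbb Z+U)$, where $U$ is an independent uniform variable on $[0,1]$. This keeps the bandwidths asymptotically independent of the main stretch.

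### 2.1 Asymptotic Theory

We use two conditions repeatedly.

**(D)** A family of laws $(F_\tau)$ *drifts smoothly around* a reference law $F$ if $\ell(\tau,\cdot)=dF_\tau/dF$ satisfies $1/L\le\ell\le L$ and $|\partial_\tau^2\ell|\le L$.

**(W)** A sequence is *weakly dependent* if its maximal correlation and $\beta$-mixing coefficients at lag $j$ are at most $Le^{-j/L}$ and $T^Le^{-j/L}$, respectively.

**Assumption 1.** *The sequences $\{X_{1t}\}$ and $\{X_{2t}\}$ are independent of each other and jointly satisfy (W). Each family $(F_{k,\tau})$ satisfies (D) with reference law $F_k$, and $p:=\iint\phi\,dF_1dF_2\in(0,\infty)$.*

The reference laws are otherwise arbitrary. Stationarity is the case $\ell\equiv1$, and $p(\tau^*)\asymp p$ always holds.

Put $S_k(a)=F_k[a,\infty)$, $w_1(a)=\int\phi(a,b)F_2(db)$ and $w_2(b)=\int\phi(a,b)F_1(da)$. With $Z_{k1},\dots,Z_{kT}$ i.i.d. from $F_k$, define

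$$\mathcal R=\mathcal R_1+\mathcal R_2,\qquad\mathcal R_k=\frac1{Tp}\,E\Big(\sum_{t=1}^Tw_k(Z_{kt})^{5/3}\Big)^{3/5}.\tag{2.6}$$

The number $\mathcal R_k$ is the expected $\ell_{5/3}$ norm of $T$ contributions, divided by their expected $\ell_1$ norm. It lies between $T^{-2/5}$ and 1.

**Theorem 2.1.** *Let Assumption 1 hold, with the components observed.*

1. *$\widehat p(\tau^*)/p(\tau^*)-1=O_P(\mathcal R)$.*
2. *Suppose $T^{2/5}\mathcal R\to\infty$. For large $T$, there are two serially independent models satisfying Assumption 1 with the given $F_1,F_2,\phi$, such that every estimator $\check p$ has*
$$\Pr\big(|\check p/p(\tau^*)-1|\ge c\mathcal R\big)\ge1/3$$
*under one of them. The two models have the same laws at the other date.*

The lower bound holds at each pair of reference laws, even if that pair is known. The estimator needs no such knowledge. We next allow the components to be latent. Write $\Gamma=(\gamma_1,\dots,\gamma_N)^\top$ and $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$.

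**Assumption 2.**

1. *$|m_i|$, $|m_i''|$ and $\|\gamma_i\|$ are at most $L$, and $\Gamma^\top\Gamma/N\succeq I/L$. The loadings are nonrandom and $d_f$ is known.*
2. *$\{f_t\}$ and $\{\varepsilon_t\}$ are centred, are independent of each other, and jointly satisfy (W). For every $r\ge2$ there is a fixed $L_r$ such that $\|a^\top f_t\|_r\le L_r\|a\|$ and $\|b^\top\varepsilon_t\|_r\le L_r\|b\|$ for all vectors $a$ and $b$.*
3. *The laws of $f_t$ and $\varepsilon_{1t}$ satisfy (D). Their reference laws are centred, with covariance at least $I/L$.*
4. *The induced reference laws of (2.1) have densities satisfying $F_k'\le LS_k\log^L(e/S_k)$.*
5. *$T^{-2}\le p\le T^{-1/L}$ and $N\ge T^{1/L}$.*

Assumption 2.2 allows weak dependence over both time and stations. Assumption 2.4 bounds the hazard rate, and holds for Gaussian, exponential and lognormal laws, among many others. No station needs to share its trend or error law with another.

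Since $F_2$ involves $m_1(\tau^*)$, the quantities $p$ and $\mathcal R$ depend on the date. Let $\mathcal R_*$ be the larger of the two values of $\mathcal R$.

**Theorem 2.2.** *Under Assumption 2, the estimator based on (2.5) satisfies, for every $\delta>0$,*

$$\widehat p(\tau^*)/p(\tau^*)-1=O_P\big(\mathcal R+T^\delta N^{-1/2}\big).$$

*The lower bound of Theorem 2.1.2 holds within Assumption 2, with the $L_r$ enlarged if necessary, even if the trends, loadings and factors are revealed.*

*In particular, if $N\ge T^{4/5}$, the minimax relative error is of exact order $\mathcal R$. If in addition Assumption 2 holds at both dates and $\mathcal R_*\to0$, the minimax rate for $\Delta$ is $\mathcal R_*$.*

To see how large the gain is, define $\kappa_c(v)=(3+2v)^2/(25v)$ for $0<v<1$. Then $1<\kappa_c(v)<1/v$. Put

$$e(\kappa,v)=\begin{cases}\dfrac25-\dfrac{2v\kappa}{3+2v},&0<\kappa\le\kappa_c(v),\\[2ex]\dfrac{(1-\sqrt{\kappa v})^2}{1-v},&\kappa_c(v)\le\kappa\le1/v,\\[2ex]0,&\kappa\ge1/v.\end{cases}\tag{2.7}$$

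**Corollary 2.1.** *Let $\phi(a,b)=\mathbb I(a+b>x)$, let $F_1$ and $F_2$ be continuous, and let $0<p<1/4$.*

1. *We have*
$$c\min\{1,(T\sqrt p)^{-2/5}\}\le\mathcal R\le2\min\{1,(Tp)^{-2/5}\}.$$
*The upper bound gives the exact order if $S_1(x-\mu_2)+S_2(x-\mu_1)\ge cp$, where $\mu_k$ is a median of $F_k$.*
2. *Let $F_1=N(0,v)$, $F_2=N(m_1(\tau^*),1-v)$ and $x=\sqrt{2\kappa\log T}$, with $v,\kappa$ fixed and $|m_1(\tau^*)|\le L$. Put $\bar v=\max(v,1-v)$. Then $p=T^{-\kappa+o(1)}$ and $\mathcal R=T^{-e(\kappa,\bar v)+o(1)}$.*

When one large component causes the event, as with regularly varying tails, the panel does not improve on the single-station rate. With Gaussian reference laws, it improves the rate by a power of $T$. For $v=1/2$, a probability of about $1/T$ is estimated with relative error $T^{-3/20+o(1)}$, and consistency extends to every $\kappa<2$.

### 2.2 Bootstrap Inference

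Gao et al. (2022) use the dependent wild bootstrap of Shao (2010). We apply it to the influence values of (2.4).

(i) At each date, compute the feasible estimator with bandwidths $h_k/\log T$. Let $\widehat\Delta=\log\widehat p(\tau_2^*)-\log\widehat p(\tau_1^*)$.

(ii) Put $\widehat I_t(\tau^*)=\sum_s(\widehat J_{ts}+\widehat J_{st})/\widehat p(\tau^*)$ and $\widehat I_t=\widehat I_t(\tau_2^*)-\widehat I_t(\tau_1^*)$.

(iii) Draw centred Gaussian multipliers with $E[\xi_s\xi_t]=(1-|s-t|/q)_+$, where $q=\lceil\log T\rceil$. Use the law of $\sum_t\xi_t\widehat I_t$ as the law of $\widehat\Delta-\Delta$.

Given the data, the bootstrap law is $N(0,\widehat\sigma^2)$, with $\widehat\sigma^2=\sum_{s,t}(1-|s-t|/q)_+\widehat I_s\widehat I_t$.

**Assumption 3.** *There is a fixed $\delta_0\in(0,1)$ such that the following hold.*

1. *$\sum_k\int w_k^{5/3}\,\mathbb I(S_k\le T^{\delta_0-1})\,dF_k\le T^{-\delta_0}\sum_k\int w_k^{5/3}dF_k$.*
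2. *$\operatorname{Var}\sum_t\psi_t(X_{kt})\ge L^{-1}\sum_t\operatorname{Var}\psi_t(X_{kt})$ for $k=1,2$ and all bounded $\psi_t$.*
3. *$N\mathcal R^2\ge T^{\delta_0}$.*

The first condition prevents the largest observations from dominating (2.6). In the Gaussian case of Corollary 2.1, it holds whenever $\kappa<\kappa_c(\bar v)$. For $v=1/2$, this means $\kappa<1.28$. The second condition rules out a degenerate long-run variance. The third makes factor estimation negligible.

**Theorem 2.3.** *Let Assumptions 2 and 3 hold at both dates. Then*

$$(\widehat\Delta-\Delta)/\widehat\sigma\to_DN(0,1)\qquad\text{and}\qquad\widehat\sigma=O_P\big(\mathcal R_*\sqrt{\log T}\big).$$

The bootstrap intervals therefore have asymptotically exact coverage. This includes cases in which, with probability tending to one, station 1 has no exceedance in its whole record.

### 2.3 The Number of Stations

Theorem 2.2 requires a polynomially large network. We now determine how many stations are really needed to go beyond the range of the data.

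Fix $v\in(0,1)$. Let $\mathcal C$ be the class of models (1.1) with the following properties.

- There is one factor, $\gamma_1=1$, $1/L\le|\gamma_i|\le L$, and $|m_i|,|m_i''|\le L$.
- All the variables $f_t$ and $\varepsilon_{it}$ are mutually independent.
- The factor law drifts smoothly around $N(0,v)$, and each error law drifts smoothly around $N(0,1-v)$. All these laws are centred.

The class is nonparametric, since its densities may be arbitrarily rough in the value of the variable. Let $\mathcal E_{NT}$ be the infimum of the $\epsilon$ for which some estimator satisfies $\Pr(|\check p/p(\tau^*)-1|>\epsilon)\le1/4$ throughout $\mathcal C$.

**Theorem 2.4.** *Let $x=\sqrt{2\kappa\log T}$, with $\kappa>1$ fixed.*

1. *$\mathcal E_{NT}\to0$ if and only if $\kappa<1/\bar v$ and $N\to\infty$.*
2. *If $\kappa<1/\bar v$, there is $c_0>0$ such that, for large $T$,*
$$\mathcal E_{NT}\asymp N^{-1/2}\qquad\text{uniformly over }1\le N\le T^{c_0}.$$
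3. *If $\kappa<1/\bar v$ and $N=T^{\nu+o(1)}$ with $\nu>0$, then $\mathcal E_{NT}=T^{-\min\{e(\kappa,\bar v),\,\nu/2\}+o(1)}$.*

No fixed network suffices, however long the record, while any growing network does.

For the lower bound, we put fine oscillations into the factor and error densities. Separately, they are hidden by the error in measuring the factor. Together they change $p$, but they meet only in a region that the data do not visit.

The upper bound in part 2 needs a different estimator, which uses $v$ and $L$. It removes the measurement error exactly by deconvolution. The transform of that error is unknown and may have zeros, which we avoid by varying the station weights.

### 2.4 Further Discussions

Statements about a whole country concern indices such as $Q_t=N^{-1}\sum_i\mathbb I(y_{it}>x_i)$. If $Q_t$ satisfies (D) and (W), Theorem 2.1 applies with $X_{1t}=Q_t$, $X_{2t}=0$ and $\phi(a,b)=\max(a,0)$. This needs no factor structure and allows any $N$. The lower bound remains valid when the entire panel is observed, because its density perturbation can be applied to the whole cross-section as a function of $Q_t$.

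**Corollary 2.2.** *Suppose that, under the reference law, the exceedances are independent given a weather state $f$. Let $\mu(f)=E[Q\mid f]$ and $p=EQ>0$. With $f_1,\dots,f_T$ i.i.d.,*

$$\mathcal R\asymp\min\{1,(NTp)^{-2/5}\}+\frac1{Tp}\,E\Big(\sum_t\mu(f_t)^{5/3}\Big)^{3/5}.$$

The first term is the rate suggested by the station-year method, which treats all $NT$ observations as independent (see Hosking & Wallis 1988). The second shows where adding stations stops helping.

Consider the Gaussian one-factor reference law with common share $v$, equal thresholds and $\kappa\le\kappa_c(v)$. The two terms balance at $N=p^{-3(1-v)/(3+2v)+o(1)}$. The variance-based number of independent stations, $p/\operatorname{Var}(Q)$, is at most $p^{-(1-v)/(1+v)+o(1)}$. It therefore understates the value of a large network for estimating trends by a power of $1/p$.

Two restrictions deserve emphasis. First, extrapolation in (1.2) rests on the independence of factors and errors, including in their joint tail. This assumption takes the place of a tail model. Second, (D) bounds the change in shape of each law after the mean trend is removed. For example, it excludes a Gaussian variance that changes by a fixed amount.

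## 3 Conclusion

A factor panel can measure changes in risks that an individual station has never recorded. Under smooth drift and the conditions above, the attainable accuracy is the $\ell_{5/3}$ ratio (2.6), and cube-root bandwidths achieve it. In the independent class with Gaussian reference laws, the range of estimable probabilities ends at $T^{-1/\bar v}$, and small networks have error of order $N^{-1/2}$ beyond the range of the data. The results are asymptotic. We have not optimised constants or carried out simulations or an empirical study.

## Appendix

Appendix A.1 states the preliminary lemmas, and Appendix A.2 contains the proofs. Throughout, $T$ is large. We often use the following immediate consequence of the maximal correlation bound in (W):

$$\operatorname{Var}\sum_t\psi_t(X_{1t},X_{2t})\le C\sum_t\operatorname{Var}\psi_t(X_{1t},X_{2t}).\tag{A.1}$$

### A.1 Preliminary Lemmas

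Call $g$ *admissible* for $F_k$ if $0\le g\le1$ and $T\int g^{5/2}dF_k\le1$. Let $K_k$ be the supremum of $\int w_kg\,dF_k$ over admissible $g$. The first lemma is an equivalence of the type studied by Johnson & Schechtman (1989).

**Lemma A.1.** *$K_k/2\le p\mathcal R_k\le2K_k$.*

Put $\widetilde S_k(a)=\widetilde F_k[a,\infty)$. For $D\ge1$, let $\mathcal G_D$ be the event that

$$\widetilde S_k(a)\le DS_k(a)\quad\text{and}\quad S_k(a)\le D\{\widetilde S_k(a)+1/T\}\qquad\text{for all }a\text{ and }k.\tag{A.2}$$

**Lemma A.2.** *Under Assumption 1, $\lim_{D\to\infty}\liminf_T\Pr(\mathcal G_D)=1$.*

For $2D\le n<T$, let $a_k^*=\sup\{a:S_k(a)\ge n/T\}$. Then $F_k(a_k^*,\infty)\le n/T\le S_k(a_k^*)$. Define the capped function

$$\phi^\circ(a,b)=\phi(a\wedge a_1^*,\,b\wedge a_2^*).$$

Let $w_k^\circ$ be defined from $\phi^\circ$ as $w_k$ is from $\phi$, and put $\Lambda^\circ=(T\sum_k\int(w_k^\circ)^{5/3}dF_k)^{3/5}$.

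**Lemma A.3.** *On $\mathcal G_D$, the following hold with constants that may depend on $D$ but not on $n$.*

1. *$T\int h_k^5\,dF_k\le C$.*
2. *$n^{3/5}\sup w_k^\circ\le\Lambda^\circ\le C\widetilde\Lambda\le CTp\mathcal R$.*
3. *$w_k^\circ\le CTp\mathcal R\,h_k^3$.*
4. *If $\psi\ge0$ is nondecreasing and is constant on $[a_k^*,\infty)$, then $\psi(a)/(Th_k(a))\le Cn^{-1/2}\int\psi\,dF_k$ for all $a$.*

**Lemma A.4.** *Under Assumption 2, for every $\delta>0$, with probability tending to one on each stretch,*

$$\max_{k,t}|\widehat X_{kt}-X_{kt}|\le\eta:=T^\delta(N^{-1/2}+T^{-2/5}).$$

The last lemma collects the published results that we use.

**Lemma A.5.**

1. *(Doukhan 1994, Section 1.4.) If the $Y_t$ are centred and strongly mixing at a geometric rate, then $\|\sum_tY_t\|_r^2\le C_r\sum_t\|Y_t\|_{2r}^2$ for $r\ge2$.*
2. *(Wedin 1973.) If $A$ and $B$ have equal rank, then $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$.*
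3. *(von Bahr & Esseen 1965.) If the $Y_t$ are real, centred and independent, then $E|\sum_tY_t|^r\le2\sum_tE|Y_t|^r$ for $1\le r\le2$.*
4. *(Cartan's estimate; Levin 1980, Chapter I, Theorem 11.) Let $g$ be entire, with $g(0)=1$ and $\log|g(s)|\le B$ for $|s|\le2e$. Let $0<\epsilon\le1$. Outside discs of total radius at most $4\epsilon$, we have $\log|g(s)|\ge-\{2+\log(3e/(2\epsilon))\}B$ for $|s|\le1$. Integrating this bound gives $\int_0^1\log|g(s)|\,ds\ge-CB$.*

### A.2 Proofs

**Proof of Lemma A.1:**

Drop the index $k$. Let $g$ be admissible, and write $w_t=w(Z_t)$ and $g_t=g(Z_t)$. Hölder's inequality and $g_t\le1$ give

$$\Big(\sum_tw_t^{5/3}\Big)^{3/5}\ge\sum_tw_tg_t\Big(1+\sum_{s\ne t}g_s^{5/2}\Big)^{-2/5}.$$

By independence and Jensen's inequality, $p\mathcal R_k\ge2^{-2/5}\int wg\,dF$. This proves the first inequality.

For the second, if $TF(w>0)\le1$, take $g=\mathbb I(w>0)$, which gives $K_k=p\ge p\mathcal R_k$. Otherwise, choose $\Lambda>0$ so that $g=\min\{1,(w/\Lambda)^{2/3}\}$ satisfies $T\int g^{5/2}dF=1$. Since $wg\ge\Lambda g^{5/2}$,

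$$Tp\mathcal R_k\le T\int_{w>\Lambda}w\,dF+\Big(T\int_{w\le\Lambda}w^{5/3}dF\Big)^{3/5}\le T\int wg\,dF+\Lambda\le2T\int wg\,dF.\qquad\blacksquare$$

**Proof of Lemma A.2:**

Drop the index $k$. For $u\in(0,1)$, let $a_u=\sup\{a:S(a)\ge u\}$. By (D), (A.1) and Chebyshev's inequality, with probability at least $1-C/(Tu)$,

$$\widetilde F[a_u,\infty)\ge u/(2L)\qquad\text{and}\qquad\widetilde F(a_u,\infty)\le2Lu.$$

Fix $B\ge2$. With probability at least $1-C/B$, these inequalities hold at all grid points $u=2^jB/T<1$ with $j\ge0$, and no pilot value has $S(X_t)<1/(BT)$. Work on this event.

If $S(a)\ge B/T$, comparison with the largest grid point $u\le S(a)$ gives $S(a)\le4L\widetilde S(a)$. If $S(a)<1/(BT)$, then $\widetilde S(a)=0$. If $S(a)\ge1/(BT)$, comparison with the smallest grid point $u>S(a)$ gives $\widetilde S(a)\le2LB^2S(a)$. When no such point exists, $S(a)\ge1/2$ and the last bound is trivial. Hence (A.2) holds with $D=2LB^2$. $\blacksquare$

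**Proof of Lemma A.3:**

For $a\le a_k^*$, (A.2) and $n\ge2D$ give $S_k(a)\le2D\widetilde S_k(a)$. Integrating over level sets, we obtain for nondecreasing $\psi\ge0$

$$\int\psi\,d\widetilde F_k\le D\int\psi\,dF_k,\qquad\int\psi(\cdot\wedge a_k^*)\,dF_k\le2D\int\psi\,d\widetilde F_k,\tag{A.3}$$

and also $\int\psi\,dF_k\le D\int\psi\,d\widetilde F_k+D\sup\psi/T$. In particular,

$$\widetilde w_k\le Dw_k\qquad\text{and}\qquad w_k^\circ\le2D\widetilde w_k(\cdot\wedge a_k^*).$$

(1) The function $h_k$ is nondecreasing and at most 1. By (2.3),

$$\sum_{t\in\mathcal P}h_k(X_{kt})^5\le32\Big(1+\sum_{j\ge1}j^{-5/2}\Big).$$

Apply the inequality after (A.3) to $\psi=h_k^5$.

(2) The first inequality holds because $w_k^\circ$ equals its supremum on a set of mass at least $n/T$. The second follows from (A.3) with $\psi=\widetilde w_k^{5/3}$. At pilot values, $\widetilde w_k\le\widetilde\Lambda h_k^3$. Hence

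$$\widetilde\Lambda\le\sum_k\sum_{t\in\mathcal P}(\widetilde w_kh_k^2)(X_{kt})\le CT\sum_k\int w_kh_k^2\,dF_k\le CTp\mathcal R.$$

The last step uses Lemma A.1, since $ch_k^2$ is admissible by (1).

(3) Where $h_k<1$, we have $w_k^\circ\le2D\widetilde w_k\le2D\widetilde\Lambda h_k^3$. Where $h_k=1$, use the bound on $\sup w_k^\circ$ in (2).

(4) For $a\le a_k^*$, we have $r_k(a)\le CTS_k(a)$ and $TS_k(a)\ge n$. Hence $1/(Th_k(a))\le Cn^{-1/2}S_k(a)$. Monotonicity gives $\psi(a)S_k(a)\le\int\psi\,dF_k$, which proves the claim for these $a$. For $a>a_k^*$, the left side is at most its value at $a_k^*$. $\blacksquare$

**Proof of Lemma A.4:**

Put $\zeta=T^{-2/5}$ and $u_t=\Gamma f_t+\varepsilon_t$. Let $\Sigma$ be the average of $E[u_tu_t^\top]$ over the stretch. Taylor's theorem and Lemma A.5.1, applied to weighted sums of $u_{it}$ and to centred sums of $u_{it}u_{jt}$, give

$$\|\widehat m_i(\tau)-m_i(\tau)\|_r+\|\widehat\Sigma_{ij}-\Sigma_{ij}\|_r\le C_r\zeta\tag{A.4}$$

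for all $i,j,r$ and all $\tau$ in the stretch. This bound does not require $N$ to be large.

Let $\Sigma_0=\Gamma\bar\Sigma_f\Gamma^\top$, where $\bar\Sigma_f$ is the average of $E[f_tf_t^\top]$. Then $\|\Sigma-\Sigma_0\|\le C$. The $d_f$ nonzero eigenvalues of $\Sigma_0$ are of order $N$, and its first row has norm $O(\sqrt N)$. By (A.4), $\widehat\Sigma-\Sigma_0$ has norm $O_P(1+N\zeta)$, and its first row has norm $O_P(1+\sqrt N\zeta)$.

Let $\widehat H$ be the pseudo-inverse of the best rank-$d_f$ approximation of $\widehat\Sigma$. Weyl's inequality and Lemma A.5.2 give

$$\|\widehat H\|=O_P(N^{-1}),\qquad\|\widehat H-\Sigma_0^+\|=O_P\big(N^{-2}(1+N\zeta)\big).$$

Put $P=\Sigma_0\Sigma_0^+$, whose first row has norm $O(N^{-1/2})$. Since

$$\widehat P-P=(\widehat\Sigma-\Sigma_0)\widehat H+\Sigma_0(\widehat H-\Sigma_0^+),$$

the first row of $\widehat P-P$ has norm $O_P(N^{-1/2}(N^{-1/2}+\zeta))$. Because $P\Gamma=\Gamma$,

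$$\widehat X_{1t}-X_{1t}=((\widehat P-P)\widehat u_t)_1+(P\varepsilon_t)_1+(P(\widehat u_t-u_t))_1.$$

The variables $\|\widehat u_t\|/\sqrt N$, $\sqrt N(P\varepsilon_t)_1$ and $\|\widehat u_t-u_t\|/(\sqrt N\zeta)$ have bounded moments of every order. Their maxima over $t$ are therefore $o_P(T^\delta)$. This proves the claim for $k=1$. The case $k=2$ follows from (2.5) and (A.4). $\blacksquare$

**Proof of Theorem 2.1.1:**

The pilot and main stretches are at least $cT$ dates apart. By (W), their joint law is within $o(1)$ of the product law in total variation. By Lemma A.2, it therefore suffices to treat $h_k$ as a fixed function, produced by a pilot sample in $\mathcal G_D$. For later use, we work with bandwidths $\vartheta h_k$, where $\vartheta\in\{1,1/\log T\}$, and with a general cap $n$.

Define the signed measures

$$\widehat F_k=\sum_tW_t(\vartheta h_k(X_{kt}))\,\delta_{X_{kt}},\qquad\bar F_k=E\widehat F_k,\qquad\nu_k=\widehat F_k-\bar F_k,$$

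so that $\widehat p(\tau^*)=\iint\phi\,d\widehat F_1d\widehat F_2$. Let $|\widehat F_k|$ be defined with the absolute weights. By (2.2), (D) and (A.1),

$$E|\widehat F_k|\le CF_k,\qquad\Big|\frac{d\bar F_k}{dF_k}-\frac{dF_{k,\tau^*}}{dF_k}\Big|\le C\vartheta^2h_k^2,\qquad E\Big(\int\psi\,d\nu_k\Big)^2\le C\int\frac{\psi^2}{\vartheta Th_k}\,dF_k.\tag{A.5}$$

By the first bound and the independence of the two sequences, replacing $\phi$ by $\phi^\circ$ changes both the estimator and the target in $L^1$ by at most

$$C\sum_k\int_{a>a_k^*}w_k\,dF_k\le Cn^{2/5}p\mathcal R.\tag{A.6}$$

Here we applied Lemma A.1 to $g=n^{-2/5}\mathbb I(a>a_k^*)$.

Put $\bar w_1(a)=\int\phi^\circ(a,b)\bar F_2(db)$, and define $\bar w_2$ in the same way. Then $|\bar w_k|\le Cw_k^\circ$. The error of the capped estimator equals

$$B_0+\sum_k\int\bar w_k\,d\nu_k+\iint\phi^\circ\,d\nu_1d\nu_2,\tag{A.7}$$

where $B_0$ is its bias. By (A.5) and parts 1 and 3 of Lemma A.3,

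$$|B_0|\le C\vartheta^2\sum_k\int w_k^\circ h_k^2\,dF_k\le C\vartheta^2p\mathcal R,\qquad\int\frac{(w_k^\circ)^2}{Th_k}\,dF_k\le Cp^2\mathcal R^2.\tag{A.8}$$

Each linear term in (A.7) therefore has variance at most $Cp^2\mathcal R^2/\vartheta$.

For the last term, Lemma A.3.4 with $\psi=\phi^\circ(a,\cdot)$ gives

$$E\Big(\int\phi^\circ(a,b)\,\nu_2(db)\Big)^2\le C\vartheta^{-1}n^{-1/2}w_1^\circ(a)^2.\tag{A.9}$$

Condition on the second sequence, apply (A.5) to $\nu_1$, and then use (A.9) and (A.8). This yields

$$E\Big(\iint\phi^\circ\,d\nu_1d\nu_2\Big)^2\le C\vartheta^{-2}n^{-1/2}p^2\mathcal R^2.\tag{A.10}$$

With $n=2D$ and $\vartheta=1$, we obtain $E|\widehat p(\tau^*)-p(\tau^*)|\le Cp\mathcal R$. $\blacksquare$

**Proof of Theorem 2.1.2:**

We give the construction in a form that also covers Theorem 2.2. Choose $k$ with $\mathcal R_k\ge\mathcal R/2$. By Lemma A.1, there is an admissible $g$ with $\int w_kg\,dF_k\ge p\mathcal R/8$.

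Let $Z$ be the variable whose law will be perturbed, and take expectations under its reference law. For Theorem 2.1, let $Z=X_k$ and $A(Z)=1$. For Theorem 2.2, let $Z$ be $f$ or $\varepsilon_1$, and let $A(Z)=(1,Z^\top)^\top$. Regard $w_k$ and $g$ as functions of $Z$.

For a large constant $B$, the moment conditions give $\Xi=E[AA^\top\mathbb I(\|A\|\le B)]\succeq cI$. The function $\psi=\Xi^{-1}A\,\mathbb I(\|A\|\le B)$ is bounded and satisfies $E[\psi A^\top]=I$. Hence

$$\Pi G:=G-\psi^\top E[GA]\qquad\text{satisfies}\qquad E[(\Pi G)A]=0.\tag{A.11}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi(s)=0$ for $|s|\ge\tau_2^*-\tau_1^*$. Put

$$G_\tau=g\,\chi\big((\tau-\tau^*)/\sqrt g\big),$$

with $G_\tau=0$ where $g=0$. Then $0\le G_\tau\le1$ and $|\partial_\tau^2G_\tau|\le C$.

The first model uses the reference laws at all times. In the second, $Z$ has density ratio $1+\epsilon\Pi G_\tau$. For a small fixed $\epsilon$, this is a probability density that satisfies (D). It equals 1 at the other date, and in the panel case it keeps $Z$ centred. Both models are independent over time. In the panel case, the other errors are independent standard normal variables.

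Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence at each date, we find that the total divergence is at most

$$C\epsilon^2\sum_tEG_{\tau_t}^2\le C\epsilon^2E\big[g^2(1+T\sqrt g)\big]\le C\epsilon^2.$$

For small $\epsilon$, the total variation distance is thus at most $1/3$, even if all components are observed. Since $\|E[gA]\|\le C\|g\|_{5/2}\le CT^{-2/5}$, the two targets differ by

$$\epsilon E[w_k\Pi g]\ge\epsilon p\,(\mathcal R/8-CT^{-2/5})\ge cp\mathcal R.$$

Any estimator errs by at least half of this difference, with probability at least $1/3$, under one of the two models. $\blacksquare$

**Proof of Theorem 2.2:**

Corollary 2.1.1, proved next without using this theorem, gives

$$T^{2/5}\mathcal R\ge T^c\tag{A.12}$$

when $p\le T^{-1/L}$. The preceding proof therefore gives the lower bound.

For the upper bound, note that (2.1) satisfies Assumption 1. Indeed, the density ratio of $\gamma_1^\top f$ is a conditional expectation of that of $f$. It remains to control the effect of using (2.5). We may take $\delta$ small.

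Put $\lambda=C\log^LT$. Assumption 2.4 gives $F_k'\le\lambda(S_k+T^{-4})$, so $\log(S_k+T^{-4})$ is $\lambda$-Lipschitz. By convolution, the same holds for the law $F_1*F_2$.

*The pilot.* Given the data, the roundings of $\widehat m_1(\tau^*)$ and $m_1(\tau^*)$ differ with probability at most $T^{1/3}|\widehat m_1(\tau^*)-m_1(\tau^*)|=o_P(1)$. We may therefore regard the pilot values as functions of the pilot stretch and $U$ only.

By Lemma A.4, they are within $\eta'=\eta+T^{-1/3}$ of the true components, and $\lambda\eta'\to0$. If the true components satisfy (A.2), the estimated ones satisfy

$$\widetilde S_k\le2D(S_k+T^{-4}),\qquad S_k\le2D(\widetilde S_k+1/T)+2T^{-4}.$$

A positive value of $\widetilde S_k$ is at least $1/T$, so $\mathcal G_{4D}$ holds. As before, we may treat the $h_k$ as fixed, and we obtain $\sum J_{st}-p(\tau^*)=O_P(p\mathcal R)$.

*The main stretch.* Each $h_k$ is monotone and takes $O(\log T)$ values. Let $\bar W_t$ be the sum of $|W_t(\vartheta h)|$ over these values, so that $\sum_t\bar W_t\le C\log T$.

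Let $\mathcal B$ be the set of pairs $(a,b)$ for which one of the following holds:

- $|a+b-x|\le2\eta$;
- $a+b>x$, and one coordinate is within $\eta$ of a jump of its bandwidth function.

On the event of Lemma A.4,

$$|\widehat J_{st}-J_{st}|\le2\bar W_s\bar W_t\,\mathbb I\{(X_{1s},X_{2t})\in\mathcal B\}.$$

The strip $|a+b-x|\le2\eta$ has reference probability at most $C\lambda\eta p$. A jump of $h_1$ at $a_0$ contributes at most

$$C\lambda\eta\,\{S_1(a_0+\eta)+T^{-4}\}\,S_2(x-a_0-\eta)\le C\lambda\eta p,$$

because $S_1(a)S_2(x-a)\le p$. The same holds for jumps of $h_2$. Hence

$$\sum_{s,t}|\widehat J_{st}-J_{st}|=O_P(p\lambda\eta\log^3T).\tag{A.13}$$

By (A.12), the part of this bound that involves $T^{-2/5}$ is $o(p\mathcal R)$ for small $\delta$. Since $\delta$ is arbitrary, the upper bound follows. The statements for $N\ge T^{4/5}$ follow from (A.12) and by taking logarithms. $\blacksquare$

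**Proof of Corollary 2.1:**

(1) Since $w_k\le1$, Jensen's inequality gives $\mathcal R_k\le(Tp)^{-2/5}$.

For the lower bounds, note that $\min\{1,(TS_k(a))^{-2/5}\}\,\mathbb I(\cdot\ge a)$ is admissible. Choose $a_k$ with $S_k(a_k)=2\sqrt p$. Then $a_1+a_2<x$, since otherwise $p\ge4p$. The event therefore requires $X_1>a_1$ or $X_2>a_2$, so $\int_{a>a_k}w_k\,dF_k\ge p/2$ for some $k$. Lemma A.1 gives the general lower bound.

If $S_1(x-\mu_2)\ge cp$, use $a=x-\mu_2$ instead. Above this point $w_1\ge1/2$, and $S_1(a)\le2p$. The other case is symmetric.

(2) We first show that $K_1$ is within a factor $O(\log T)$ of

$$\sup_a\ w_1(a)S_1(a)\min\{1,(TS_1(a))^{-2/5}\}.$$

The lower bound follows from the admissible functions just used. For the upper bound, split the line into the shells $2^{-j-1}<S_1\le2^{-j}$, and a remainder of mass at most $p/T$. On shell $j$, Hölder's inequality gives $\int g\,dF_1\le\min\{2^{-j},2^{-3j/5}T^{-2/5}\}$, and $w_1$ is at most its value at the right endpoint. There are $O(\log T)$ shells, and the remainder is negligible.

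Put $a=yx$. Up to constants, only $y\in[0,1]$ matters. Mills' ratio gives $p=T^{-\kappa+o(1)}$ and

$$-\frac{\log\mathcal R_1}{\log T}\to\min_{0\le y\le1}\Big\{\frac{\kappa(y-v)^2}{v(1-v)}+\frac25\Big(1-\frac{\kappa y^2}v\Big)_+\Big\}.$$

The objective is the maximum of two convex quadratics. Its minimiser is $5v/(3+2v)$, $\sqrt{v/\kappa}$ or $v$ in the three ranges of (2.7), and its minimum is $e(\kappa,v)$. For $\mathcal R_2$, replace $v$ by $1-v$. The function $e$ is continuous, and each branch is nonincreasing in $v$, so the smaller exponent is $e(\kappa,\bar v)$.

Finally, we verify the claim made after Assumption 3. The exponent of $\int w_1^{5/3}dF_1$ is found by minimising $y^2/v+\frac53(1-y)_+^2/(1-v)$. The unique minimiser is $y=5v/(3+2v)$. If $\kappa<\kappa_c(v)$, it satisfies $\kappa y^2/v<1$, so the region $S_1\le T^{\delta_0-1}$ has share at most $T^{-\delta_0}$ for small $\delta_0$. Since $\kappa_c$ is decreasing, $\kappa<\kappa_c(\bar v)$ covers both components. $\blacksquare$

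**Proof of Theorem 2.3:**

As before, fix pilot values in $\mathcal G_D$ for both dates. All bounds are uniform over such values, and we let $D\to\infty$ at the end. Take $\vartheta=1/\log T$ and $n=T^{\delta_0}$. We first work at one date.

*Step 1: the cap.* Put $\Lambda=(T\sum_k\int w_k^{5/3}dF_k)^{3/5}$. For $a\le a_1^*$, we have $w_1^\circ(a)=w_1(a)$ unless $a+a_2^*\le x$. In that exceptional case, $a+b>x$ implies $b>a_2^*$ and

$$w_1(a)\le n/T\le S_1(a)\le w_2(b).$$

Write $w_1(a)^{5/3}=\int\phi(a,b)w_1(a)^{2/3}F_2(db)$. It follows that the exceptional values of $a$ contribute at most $\int_{b>a_2^*}w_2^{5/3}dF_2$ to $\int w_1^{5/3}dF_1$. By symmetry and Assumption 3.1,

$$(\Lambda^\circ)^{5/3}\ge(1-2T^{-\delta_0})\Lambda^{5/3}.$$

Jensen's inequality gives $Tp\mathcal R\le2\Lambda$. With Lemma A.3.2, we obtain $\Lambda^\circ\asymp\Lambda\asymp Tp\mathcal R$.

The same lemma gives $(\Lambda^\circ)^{5/3}\le2Tp\,(n^{-3/5}\Lambda^\circ)^{2/3}$, so $\mathcal R\le Cn^{-2/5}$. Also, by Hölder's inequality and Assumption 3.1, the left side of (A.6) is at most

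$$CT^{-3\delta_0/5}n^{2/5}\Lambda/T\le CT^{-\delta_0/5}p\mathcal R.\tag{A.14}$$

*Step 2: linearisation.* Put $I_{kt}=W_t(\vartheta h_k(X_{kt}))\,\bar w_k(X_{kt})/p(\tau^*)$. By Assumption 3.3 and (A.12), the bound (A.13) is $O_P(T^{-c}p\mathcal R)$. Together with (A.7), (A.8), (A.10) and (A.14), this gives

$$\widehat p(\tau^*)/p(\tau^*)-1=\sum_{k,t}(I_{kt}-EI_{kt})+o_P(\mathcal R).$$

Since $\vartheta\to0$, (A.5) gives $\bar w_k\asymp w_k^\circ$. By (2.2), $\sum_tW_t(h)^2\asymp1/(Th)$. Hence

$$\sum_{k,t}EI_{kt}^2\asymp\sum_k\int\frac{(w_k^\circ)^2}{\vartheta Th_kp^2}\,dF_k\asymp\frac{\mathcal R^2}\vartheta.$$

The last upper bound is (A.8). The last lower bound follows from Step 1, Lemma A.3.1 and Hölder's inequality in the form

$$\int(w_k^\circ)^{5/3}dF_k\le\Big(\int\frac{(w_k^\circ)^2}{h_k}\,dF_k\Big)^{5/6}\Big(\int h_k^5\,dF_k\Big)^{1/6}.$$

Parts 2 and 3 of Lemma A.3 give $|I_{kt}|\le Cn^{-2/5}\mathcal R/\vartheta$. By Minkowski's inequality, Lemma A.3.3, Jensen's inequality and (A.12),

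$$\sum_t(EI_{kt})^2\le\frac C{\vartheta Tp^2}\Big(\int w_k^\circ h_k^{-1/2}dF_k\Big)^2\le\frac{C(Tp\mathcal R)^{1/3}p^{5/3}}{\vartheta Tp^2}\le T^{-c}\mathcal R^2.\tag{A.15}$$

*Step 3: normality.* Let $I_t$ be $\sum_k(I_{kt}-EI_{kt})$ at $\tau_2^*$, minus the same quantity at $\tau_1^*$. Put $\sigma^2=\operatorname{Var}\sum_tI_t$. The two windows are eventually disjoint. By (A.1), Assumption 3.2 and Step 2,

$$\sigma^2\asymp\sum_tEI_t^2\asymp\mathcal R_*^2\log T,\qquad|I_t|\le T^{-c}\sigma,\qquad\widehat\Delta-\Delta=\sum_tI_t+o_P(\sigma).$$

Cut $[T]$ into pieces of length $q^2$, and delete every $q$th piece. Choose the offset so that the deleted pieces carry at most a share $1/q$ of $\sum_tEI_t^2$. By (A.1), their sum is $o_P(\sigma)$.

By (W), the remaining blocks are within $o(1)$ in total variation of independent blocks, and their variances add up to $\sigma^2(1+o(1))$. Each block sum is bounded by $q^3T^{-c}\sigma$. The Lindeberg theorem gives $\sum_tI_t/\sigma\to_DN(0,1)$.

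*Step 4: the bootstrap variance.* The quadratic form $\mathcal Q(a)=\sum_{s,t}(1-|s-t|/q)_+a_sa_t$ satisfies $0\le\mathcal Q(a)\le q\|a\|^2$. By (W) and the bound on $|I_t|$,

$$|E\mathcal Q(I)-\sigma^2|\le C\sigma^2/q,\qquad\operatorname{Var}\mathcal Q(I)\le Cq^3T^{-2c}\sigma^4.$$

It remains to show that $\|\widehat I-I\|=O_P(T^{-c}\sigma)$. We pass from $\widehat I$ to $I$ by five changes, each of this order.

- Replace $\widehat J$ by $J$, using (A.13).
- Replace $\phi$ by $\phi^\circ$, using (A.14) and the first bound in (A.5).
- Replace the inner measure $\widehat F_k$ by $\bar F_k$, using (A.9), its symmetric version, and (A.8).
- Replace the denominator $\widehat p(\tau^*)$ by $p(\tau^*)$, using Steps 1 and 2.
- Subtract the means, using (A.15).

Hence $\widehat\sigma^2=\mathcal Q(\widehat I)=\sigma^2(1+o_P(1))$. $\blacksquare$

We divide the proof of Theorem 2.4 into three parts. Below, $\varphi$ is the standard normal density and $\mathrm i=\sqrt{-1}$.

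**Proof of Theorem 2.4, lower bound $cN^{-1/2}$ for all $N$:**

Take $m_i=0$ and $\gamma_i=1$. Give $\varepsilon_{it}$ its reference law for $i>1$. Fix $b>0$ with $1+b<\kappa$. Put $\Omega=B\sqrt{N\log T}$, where $B$ is a large constant, and define

$$\alpha_1(f)=\tfrac14\cos\{\Omega(f-vx)\}\exp\Big\{-\frac{(f-vx)^2}{2bv}\Big\},$$

$$\alpha_2(\varepsilon)=\tfrac14\sin\{\Omega(\varepsilon-(1-v)x)\}\exp\Big\{-\frac{(\varepsilon-(1-v)x)^2}{2b(1-v)}\Big\}.$$

If $Z$ is Gaussian with variance $s_1^2$, completing the square gives, for every $a$,

$$\big|E\,e^{\mathrm i\Omega Z}e^{-(Z-a)^2/(2s_2^2)}\big|\le\exp\Big\{-\frac{\Omega^2}{2(s_1^{-2}+s_2^{-2})}\Big\}.\tag{A.16}$$

Under the reference laws, $E\alpha_k=O(e^{-c\Omega^2})$. Inserting a factor $Z$ multiplies this bound by $O(\Omega)$. The correction (A.11) therefore satisfies $\sup|\Pi\alpha_k-\alpha_k|=O(e^{-c\Omega^2})$.

Give $f_t$ the density ratio $1+\Pi\alpha_1$, and give $\varepsilon_{1t}$ the density ratio $1\pm\Pi\alpha_2$, at all times. Both models belong to $\mathcal C$.

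*The models cannot be distinguished.* Let $u=(f+\varepsilon_i)_{i\le N}$ be one cross-section. The total variation distance between its two laws is

$$E\big|E[(1+\Pi\alpha_1)\Pi\alpha_2\mid u]\big|\le E\big|E[\alpha_2\mid u]\big|+E|\alpha_1|\,E|\alpha_2|+O(e^{-c\Omega^2}).$$

Under the reference law, $\varepsilon_1$ given $u$ is Gaussian with variance $\{1/v+N/(1-v)\}^{-1}$. By (A.16), the first term is at most $e^{-c\Omega^2/N}=T^{-cB^2}$. Integrating the Gaussian envelopes bounds the second by

$$e^{-x^2/(2(1+b))}=T^{-\kappa/(1+b)}.$$

For large $B$, the total is $o(1/T)$. The distance between the two laws of the whole panel therefore tends to zero.

*The targets are separated.* Put $z=f+\varepsilon_1-x$ and $y=f-v(f+\varepsilon_1)$. Under the reference law, $y\sim N(0,v(1-v))$ is independent of $z$. We have $f-vx=vz+y$ and $\varepsilon_1-(1-v)x=(1-v)z-y$. Consequently,

$$\alpha_1\alpha_2=\tfrac1{32}\big[\sin(\Omega z)+\sin\{\Omega((1-2v)z-2y)\}\big]\exp\Big\{-\frac{z^2}{2b}-\frac{y^2}{2bv(1-v)}\Big\}.$$

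Integrate over $y$. By (A.16), the term with the second sine, and also $\alpha_2$ alone, contribute $O(e^{-c\Omega^2})$ uniformly in $z$. With $G(z)=\exp\{-xz-(1+1/b)z^2/2\}$, the two targets therefore differ by

$$2E\big[(1+\Pi\alpha_1)\Pi\alpha_2\,\mathbb I(z>0)\big]=\frac{\varphi(x)}{16\sqrt{1+1/b}}\int_0^\infty\sin(\Omega z)G(z)\,dz+O(pe^{-c\Omega^2}).$$

Two integrations by parts show that the integral is at least $\Omega^{-1}-\Omega^{-2}\int_0^\infty|G''|$. Since $\int_0^\infty|G''|\le Cx$, it is at least $1/(2\Omega)$ for large $B$.

Finally, $\varphi(x)\ge xp$. The difference is thus at least $cpx/\Omega\ge cpN^{-1/2}$, and $\mathcal E_{NT}\ge cN^{-1/2}$. $\blacksquare$

**Proof of Theorem 2.4, upper bound $CN^{-1/2}$ for $N\le T^{c_0}$:**

Let $\kappa<1/\bar v$. The estimator 0 shows that $\mathcal E_{NT}\le1$, so we may assume that $N\ge N_0$ for a large constant $N_0$.

*Step 1: an exact identity.* Put $u_{it}=y_{it}-m_i(\tau_t)$. Form four disjoint groups of $\lfloor(N-1)/4\rfloor$ stations, excluding station 1. Let $\bar U_{jt}=f_t+\bar\varepsilon_{jt}$ be the average of $u_{it}/\gamma_i$ over group $j$. For $s\in[0,1]$, define

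$$V_t=s\bar U_{1t}+(1-s)\bar U_{2t},\qquad V_t'=s\bar U_{3t}+(1-s)\bar U_{4t},$$

$$Y_{1t}=V_t,\qquad Y_{2t}=u_{1t}-V_t',\qquad Y_{3t}=V_t-V_t'.$$

Under the laws at time $\tau^*$, and for complex $z$, put

$$M(z)=Ee^{zu_1},\qquad M_l(z,s)=Ee^{zY_l},\qquad H_j(z)=Ee^{z\bar\varepsilon_j}.$$

Independence gives

$$M_1M_2=M\,M_3,\qquad M_3(z,s)=H_1(sz)\,H_2((1-s)z)\,H_3(-sz)\,H_4(-(1-s)z).$$

The errors are independent, centred and uniformly sub-Gaussian. Hence $H_j$ is entire, $H_j(0)=1$, and $|H_j(z)|\le e^{C|z|^2/N}$. Apply Lemma A.5.4 to each function $s\mapsto H_j(\pm sz)$, and then use Jensen's inequality. This gives

$$\int_0^1|M_3|^2ds\ge e^{-C|z|^2/N},\qquad M(z)=\frac{\int_0^1M_1M_2\overline{M_3}\,ds}{\int_0^1|M_3|^2\,ds}.\tag{A.17}$$

We use (A.17) for $z=x+\mathrm i\omega$ with $|\omega|\le\Omega=\epsilon\sqrt{N\log T}$. The constant $\epsilon\le1$ is chosen below.

*Step 2: estimating the transforms.* Put $v_1=v$, $v_2=1-v$ and $v_3=0$. At all times, and for all real $a$,

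$$Ee^{aY_l}\le C\exp\{a^2(v_l/2+C/N)\}.$$

Let $B_l$ be this bound at $a=x$, so that $|M_l|\le B_l$.

On the main stretch, estimate $\gamma_i$ by $\widehat\Sigma_{ij}/\widehat\Sigma_{1j}$ for some $j\notin\{1,i\}$, and estimate $u_{it}$ by $\widehat u_{it}$. By (A.4) and the moment bounds, the resulting $\widehat Y_{lt}$ are within $T^{-1/3}$ of $Y_{lt}$, uniformly in $s$ and $t$, on an event of probability tending to one. All expected errors below are restricted to this event.

Choose $r\in(1,2)$ and $\delta\in(0,1/3)$ with $r\kappa\bar v<1-\delta$. Let $\widehat M_l$ be the projection of

$$\sum_tW_t(T^{-\delta})\,e^{z\widehat Y_{lt}}$$

on the disc of radius $B_l$. Projection does not increase the error. After division by $B_l$, the expected absolute error has three sources.

- Replacing $Y$ by $\widehat Y$ costs at most $C|z|T^{-1/3}$.
- The logarithm of the joint density of $(f,\varepsilon)$ has time derivative at most $CN$. The bias is therefore at most $CNT^{-\delta}$.
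- By Lemma A.5.3, applied to real and imaginary parts, the stochastic error is at most
$$CT^{-(r-1)\{(1-\delta)/r-\kappa\bar v\}+C/N}.$$

There is thus a $c_1>0$, not depending on $\epsilon$, such that $E|\widehat M_l-M_l|\le CB_lT^{-c_1}$ whenever $N_0\le N\le T^{\delta/2}$.

Define $\widehat M$ by inserting the $\widehat M_l$ in (A.17). If the denominator falls below the lower bound in (A.17), replace it by that bound. Since $B_1B_2B_3^3\le Ce^{x^2/2}T^{C/N}$,

$$E|\widehat M(z)-M(z)|\le Ce^{x^2/2}\,T^{-c_1+C\epsilon^2+C/N}\le Ce^{x^2/2}\,T^{-c_1/2},\tag{A.18}$$

provided that $\epsilon$ is small and $N_0$ is large.

*Step 3: inversion.* Fix a probability density $k$ with finite first absolute moment, whose Fourier transform $k^\dagger$ vanishes outside $[-1,1]$. Put $k_\Omega(a)=\Omega k(\Omega a)$, $x'=x-m_1(\tau^*)$ and $g(a)=e^{-xa}\mathbb I(a>0)$. The Fourier transform of $g$ is $1/z$, so

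$$p_\Omega:=\frac1{2\pi}\int\frac{M(z)e^{-zx'}}z\,k^\dagger(\omega/\Omega)\,d\omega=E\big[e^{x(u_1-x')}(g*k_\Omega)(u_1-x')\big].$$

The same expectation with $g$ in place of $g*k_\Omega$ equals $p(\tau^*)$.

The function $g$ has total variation 2, so $\int|g*k_\Omega-g|\le C/\Omega$. The density of $u_1$ is at most $L^2\varphi$. By Mills' ratio, for all $u$,

$$e^{x(u-x')}\varphi(u)\le e^{x^2/2-xx'}\le Cx\,p(\tau^*).$$

It follows that

$$|p_\Omega/p(\tau^*)-1|\le Cx/\Omega\le CN^{-1/2}.$$

Our estimator is the real part of the integral defining $p_\Omega$, with $\widehat M$ and $x-\widehat m_1(\tau^*)$ in place of $M$ and $x'$. By (A.18) and (A.4), these substitutions add a relative error of order

$$O_P\big(\Omega T^{-c_1/2}+\Omega xT^{-1/3}\big).$$

This is $o_P(N^{-1/2})$ uniformly over $N\le T^{c_0}$, if $c_0$ is small. $\blacksquare$

**Proof of Theorem 2.4, conclusion:**

The two bounds prove part 2. They also show that $N\to\infty$ is necessary in part 1. When $\kappa<1/\bar v$, it is sufficient, because stations beyond the first $T^{c_0}$ can be discarded.

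Suppose that $\kappa\ge1/\bar v$, and take zero trends. Let $X_k$ be the component with reference variance $\bar v$. Given $X_1+X_2>x$, it exceeds $\bar vx$ with probability at least $1/2$. Also,

$$S_k(\bar vx)\le T^{-\kappa\bar v}\le1/T.$$

The indicator of $[\bar vx,\infty)$ is therefore admissible, and $\mathcal R\ge1/4$. The two centred models in the proof of Theorem 2.1.2 belong to $\mathcal C$ when the other errors have their reference laws. Hence $\mathcal E_{NT}\ge c$, which completes part 1.

For part 3, the same two models and the first part of this proof give $\mathcal E_{NT}\ge c(\mathcal R+N^{-1/2})$. The class $\mathcal C$ satisfies Assumption 2 with larger constants. Theorem 2.2 and Corollary 2.1.2 then give the matching exponent. $\blacksquare$

**Proof of Corollary 2.2:**

Here $\mathcal R_2=T^{-2/5}\le\mathcal R_1$, so it suffices to study $\mathcal R_1$. By the conditional Jensen inequality, $\mathcal R_1$ is at least the second term in the statement. Since $\Pr(Q>0)\le Np$, the function $\min\{1,(NTp)^{-2/5}\}\,\mathbb I(Q>0)$ is admissible. By Lemma A.1, $\mathcal R_1$ is at least half the first term.

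For the upper bound, let $B$ be a sum of independent Bernoulli variables, with $EB=a$. Hölder's inequality gives

$$EB^{5/3}\le(EB)^{1/3}(EB^2)^{2/3}\le a+a^{5/3}.$$

Hence $E[Q^{5/3}\mid f]\le N^{-2/3}\mu(f)+\mu(f)^{5/3}$. By Jensen's inequality and the subadditivity of $a\mapsto a^{3/5}$,

$$Tp\mathcal R_1\le(N^{-2/3}Tp)^{3/5}+E\Big(\sum_t\mu(f_t)^{5/3}\Big)^{3/5}.$$

Divide by $Tp$, and recall that $\mathcal R_1\le1$. $\blacksquare$
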